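# High dimension low sample size asymptotics of robust centering: an elliptical factor sample is as informative as a Gaussian one

Claude

*Autonomous unpublished manuscript*

**Abstract:** Robust principal component analysis needs a center, and in high dimension the center is hard to estimate. We show that in factor models an unknown center and heavy tails cost asymptotically no information. Consider $n$ elliptical observations in dimension $d\gtrsim n$, with unknown center $\mu$, unknown scatter $\Sigma$, and unknown radii that are independent of the directions. Let $\Sigma$ be a positive semidefinite matrix of rank at most $r$, with arbitrary eigenvalues, plus a well conditioned matrix from a known class of metric entropy at most $rd$. Let $s$ be the harmonic mean of the squared radii, assume that a fixed fraction of the squared radii are $O(s)$, and let $\Lambda$ be the ratio of $s$ to the smallest one. We transform the data into $n$ vectors whose joint law is within $O(\Lambda\sqrt{r/n}+n^{-1/6})$, in total variation, of an i.i.d. $N(\mu,s\Sigma)$ sample. When this bound is small, every Gaussian procedure for means, covariances or principal components keeps its distribution. For normal scale mixtures the harmonic mean is optimal. The conclusion fails if the radii may depend on the directions.

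**Keywords and phrases:** Centering, elliptical distribution, factor model, Le Cam deficiency, robustness, spherical PCA.

## 1. Introduction

Much of what is known about principal component analysis (PCA) of high dimension, low sample size (HDLSS) data was derived for Gaussian or light tailed samples; see Jung and Marron [3]. Spherical PCA, due to Locantore et al. [2], protects against distant observations by moving every data point onto a sphere. Zhou and Marron [1] studied its HDLSS consistency with the center of that sphere known. They conjectured that estimating the center has a negligible effect, mentioned pairwise differences as an alternative, and expected similar results for contaminated and non-Gaussian data. One question lies behind all of these. Does a statistician who knows neither the center nor the tails have to lose anything, compared with one who has a clean Gaussian sample?

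Two ways of handling the center have been developed. The first plugs in the spatial median. Zou et al. [4] showed that this biases high dimensional sign tests, and Cheng, Peng and Zou [5] gave Gaussian approximations for the median itself. The second uses pairwise differences, as in Dümbgen [6], Han and Liu [7], and the elliptical factor models of Fan, Liu and Wang [8]. Recent results include Gaussian error rates for Tyler's estimator with known center and $n\gtrsim d$ (Lau and Ramachandran [9]), and inference for spiked eigenspaces (Wang, Yang and Han [10]; Xu, Wen and Feng [11]). Feng [12] surveys the area.

For the center itself, it is known that distant points should receive less weight than the spatial median gives them. This idea underlies the test of Feng, Liu and Ma [13], and the work on unequal unknown variances by Chierichetti et al. [14] and Compton and Valiant [15]. Each of the papers above treats particular statistics or particular losses.

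This paper treats all statistics and all bounded losses at once. Under the assumptions of Section 1.2, Theorem 4.2 converts $n$ elliptical observations with unknown center into $n$ approximately independent Gaussian observations with the same center and shape. The error tends to zero in total variation when $\Lambda^2r=o(n)$. It does not depend on the sizes of the spikes, and $d$ has no upper limit beyond the entropy condition. In the terms of Le Cam [16], the deficiency of the elliptical experiment relative to the Gaussian one vanishes. We know of no published result of this kind with an unknown center. Differencing disjoint pairs would also remove the center, but it would discard half of the sample and all information about $\mu$.

Several tools are borrowed. Letting parts of a sample serve in turn as pilots for each other follows Nussbaum [17]. Regenerating a sample from sufficient statistics, and hiding errors by symmetrization, are used by Axelrod et al. [18]. Our pilot uses the cross data matrix of Yata and Aoshima [19] and a likelihood argument of Barron and Cover [20]. The induction in Section 2 is in the style of Bergström [21].

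### 1.1. Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathcal W(k,\Sigma)$ for the Wishart law with $k$ degrees of freedom. Distances between laws are total variation distances. The constants $c,C>0$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the number $\kappa$ of Section 1.2. A *fresh* random variable is independent of everything introduced before it.

Let $U$ be uniform on the sphere of radius $\sqrt d$. For a vector $x$, a symmetric traceless matrix $A$ and $|t|\,\|A\|\le 1/4$,
$$\mathbb Ee^{\langle x,U\rangle}\le e^{\|x\|^2/2},\qquad \mathbb Ee^{tU^TAU}\le e^{2t^2\|A\|_F^2}.\tag{1.1}$$
The second bound follows from its Gaussian version by conditioning on the direction. Since $\mathbb EUU^T=I$ and $\operatorname{Var}(U^TMU)\le2\|M\|_F^2$, every square integrable $\varphi=\varphi(U)$ satisfies
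$$\|\mathbb E\varphi U\|\le \operatorname{sd}\varphi,\qquad \|\mathbb E\varphi UU^T\|_F\le\sqrt d\,|\mathbb E\varphi|+\sqrt2\operatorname{sd}\varphi .\tag{1.2}$$

We use two more standard facts. Multiplying a $\chi^2_\nu$ variable, or the covariance of a $\nu$-dimensional Gaussian vector, by $t$ moves its law by at most
$$C\sqrt\nu\,|t-1|.\tag{1.3}$$
The singular values of a $p\times q$ standard Gaussian matrix, $p\ge q$, lie within $\sqrt q+t$ of $\sqrt p$ with probability at least $1-2e^{-t^2/2}$ (Vershynin [22], Corollary 5.35).

### 1.2. Elliptical factor model

We observe
$$X_i=\mu+\rho_i\Sigma^{1/2}U_i,\qquad i=1,\dots,n,\tag{1.4}$$
where the $U_i$ are independent copies of $U$ and the radii $\rho_i>0$ are fixed and unknown. Random radii independent of the $U_i$ are covered by conditioning. Put
$$w_i=\frac1{\rho_i},\qquad \omega=\sum_{i=1}^n w_i^2,\qquad s=\frac n\omega,\qquad \Lambda=\frac{s}{\min_i\rho_i^2}\ge1 .$$
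For a constant $\kappa\ge1$ and an integer $r\ge1$, we assume the following.

- **(A1)** $n\le\kappa d$.
- **(A2)** $\Sigma=L+\Sigma_0$, where $L\succeq0$ has rank at most $r$, and $\Sigma_0$ lies in a known class $\mathcal C$ of symmetric matrices with eigenvalues in $[1/\kappa,\kappa]$. Some $\mathcal N\subset\mathcal C$ with $\log|\mathcal N|\le rd$ approximates every member of $\mathcal C$ to within $\sqrt{rd/n}$ in Frobenius norm.
- **(A3)** At least $n/\kappa$ of the radii satisfy $\rho_i^2\le\kappa s$.

The overall scale of $\Sigma$ is absorbed in the radii. The multi-spike model of [1, 3] is the case $\mathcal C=\{I\}$. Diagonal $\Sigma_0$ is allowed once $r\ge C\log n$. Matrices with at most $q$ nonzero entries per row, and inverses of such matrices, are allowed once $r\ge Cq\log d$, by counting supports and a volume bound. The radii not mentioned in (A3) may be arbitrarily large.

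The error of our approximation is
$$\varepsilon=\Lambda\sqrt{r/n}+n^{-1/6}.$$
Bounds of order $\varepsilon$ are trivial unless $\varepsilon$ is below a small constant, so the proofs assume that it is. Then $n$ and $d$ are large, $r/n$ is small and $\Lambda\le\sqrt n$.

### 1.3. Centering by regression

A *pilot* is a triple $(\Theta,\hat\mu_1,\hat\mu_2)$. The symmetric matrix $\Theta$, which need not be positive definite, estimates a multiple of $\Sigma^{-1}$. The two vectors estimate $\mu$.

Given a pilot and a block $I$ of $k$ other observations, set
$$\hat w_i=\Big\{\tfrac1d(X_i-\hat\mu_1)^T\Theta(X_i-\hat\mu_2)\Big\}^{-1/2},\qquad \hat\omega=\sum_{i\in I}\hat w_i^2 .$$
Let $K=\max(r^{1/4},n^{1/6})$. Draw fresh $\zeta_i\sim N(0,1)$ and $R_i>0$ with $dR_i^2\sim\chi_d^2$, and put
$$Y_i=R_i\hat w_i(X_i-\hat\mu_1),\qquad W_i=\hat w_i+K\sqrt{\hat\omega/(kd)}\,\zeta_i .$$
Thus $Y_i$ is the spherical projection of $X_i$ in an estimated metric, given a new Gaussian radius. The centering error $\mu-\hat\mu_1$ enters $Y_i$ with coefficient close to $w_i$. We remove it by regressing $Y_i$ on $W_i$:
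$$\hat b=\frac{\sum W_iY_i}{\sum W_i^2},\qquad S=\sum(Y_i-W_i\hat b)(Y_i-W_i\hat b)^T .$$
The *conversion* of the block returns
$$m=\hat\mu_1+\hat b,\qquad T=\frac S{\operatorname{tr}S},\qquad \hat\lambda=\frac1{\hat\omega\operatorname{tr}(\Theta T)} .\tag{1.5}$$
Here and below, an undefined expression is given an arbitrary value.

### 1.4. Measures of accuracy

Let $a=\operatorname{tr}(\Sigma\Theta)/d$. When $a>0$, define
$$B=a^{-1}\Sigma^{1/2}\Theta\Sigma^{1/2}=I+A,\qquad b_j=\Sigma^{-1/2}(\mu-\hat\mu_j),$$
so that $\operatorname{tr}A=0$. The error of the pilot is
$$\Xi=1+\frac{n\|A\|_F^2}{rd}+\frac{\omega\big(\|b_1\|^2+\|B(b_1+b_2)\|^2\big)}d+\frac{\omega|b_1^TBb_2|}{\sqrt d}.$$
We set $\Xi=\infty$ unless $a>0$ and $\|A\|\le C_0\sqrt{d/n}$, where $C_0$ is the constant obtained in Theorem 4.1.

For random variables $x$ and $y>0$, write $x\doteq y$ if
$$\mathbb E\min\{1,\sqrt{nd}\,|x/y-1|\}\lesssim\varepsilon .$$
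This relation is preserved by a bounded number of products, quotients and sums of positive terms. By (1.3), it has the following *replacement property*. If $x\doteq y$ and $Q$ is a fresh $\chi^2_\nu$ variable with $\nu\le nd$, then replacing $xQ$ by $yQ$ changes its joint law with all earlier variables by $O(\varepsilon)$. The error in $x$ may depend on those variables in any way.

## 2. Nearly Gaussian samples

Each $Y_i$ will be Gaussian only up to an error of order $\varepsilon$, which is far too large to sum over $i$. The next theorem shows that such errors do not accumulate in the statistics that a regression uses.

**Theorem 2.1.** *Let $v\in\mathbb R^k$ be a unit vector with $v_i^2\ge1/(\kappa' k)$ for at least $k/\kappa'$ indices, and put $g_i=|v_i|+k^{-1/2}$. Let $y_1,\dots,y_k\in\mathbb R^D$ be independent, with densities $\ell_i$ relative to the standard Gaussian law $\gamma$. Suppose that*
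$$\|\ell_i-1\|_{L^2(\gamma)}\le\beta,\qquad \|\mathbb Ey_i\|\le\beta g_i,\qquad \|\mathbb Ey_iy_i^T-I\|_F\le\beta\sqrt k\,g_i^2 .\tag{2.1}$$
*Then the law of $(\sum y_iy_i^T,\sum v_iy_i)$ is within $C(\kappa')\beta$ of its law for standard Gaussian $y_i$.*

The constant depends on neither $k$ nor $D$.

*Proof.* In this proof constants depend on $\kappa'$, and we may assume that $\beta$ is small. Let $\nu_i$ be the law of $(y_iy_i^T,v_iy_i)$, and let $\gamma_i$ be its Gaussian counterpart. Write $\nu_J,\gamma_J$ for convolutions over an index set $J$, and $|\cdot|_1$ for the variation norm of a signed measure. Call $i$ *regular* if $1/(\kappa'k)\le v_i^2\le2\kappa'/k$. At least $k/(2\kappa')$ indices are regular.

*One replacement.* Let $J$ consist of $j$ regular indices, and let $i\notin J$. We claim that
$$|(\nu_i-\gamma_i)*\gamma_J|_1\le G_i(j):=\frac{C_1\beta kg_i^2}{j+1}.\tag{2.2}$$
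For $j=0$ this follows from $kg_i^2\ge1$.

For $j\ge1$, form the matrix whose columns are $y_i$ and $j$ independent standard Gaussian vectors. Multiply it on the right by a uniformly random orthogonal matrix that fixes the restriction of $v$ to $\{i\}\cup J$. The two sums are unchanged. The new matrix has density $\mathbb E_h\ell_i(\mathbf yh)$ at $\mathbf y$, relative to the Gaussian law, where $h$ is the randomly rotated $i$th coordinate vector.

For an independent copy $h'$,
$$\langle h,h'\rangle=\theta+(1-\theta)V,\qquad \theta=\frac{v_i^2}{v_i^2+\sum_{l\in J}v_l^2}\le\frac{\kappa'kv_i^2}j,$$
where $V$ is symmetric, $\mathbb EV^2=1/j$ and $\mathbb EV^4\le3/j^2$. Let $\ell_i^{(p)}$ be the Hermite component of $\ell_i$ of degree $p$. Mehler's formula gives
$$\|\mathbb E_h\ell_i(\cdot\,h)-1\|_{L^2}^2=\sum_{p\ge1}\|\ell_i^{(p)}\|^2\,\mathbb E\langle h,h'\rangle^p .$$
The last moment equals $\theta$ for $p=1$ and is at most $\theta^2+1/j$ for $p=2$. It is $O(\theta^2+j^{-2})$ for $p=3,4$, and hence for all $p\ge3$. Also $\|\ell_i^{(1)}\|=\|\mathbb Ey_i\|$ and $\|\ell_i^{(2)}\|^2=\frac12\|\mathbb Ey_iy_i^T-I\|_F^2$. The left side of (2.2) is therefore at most
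$$C\beta\big(\sqrt\theta\,g_i+\sqrt{k/j}\,g_i^2+\theta+1/j\big),$$
which proves the claim.

*Induction.* We show, by induction on $j=|J|$, that every set $J$ of regular indices and every $i\notin J$ satisfy
$$|\nu_J-\gamma_J|_1\le\tfrac14,\qquad |(\nu_i-\gamma_i)*\nu_J|_1\le4G_i(j).\tag{2.3}$$
The case $j=0$ is (2.2). For $j\ge1$, write
$$\nu_J-\gamma_J=\sum_{l\in J}(\nu_l-\gamma_l)*\nu_{J_{<l}}*\gamma_{J_{>l}} .\tag{2.4}$$
One of $J_{<l}$ and $J_{>l}$ has a size $j'$ with $j'+1\ge(j+1)/2$. By (2.2) or the induction hypothesis, the $l$th term has norm at most $8G_l(j)$. Regular indices have $kg_l^2\le C$, so the sum is at most $C\beta\le1/4$.

Next split $J$ into $J_1$ and $J_2$, of sizes $\lceil j/2\rceil$ and $\lfloor j/2\rfloor$. Then
$$|(\nu_i-\gamma_i)*\nu_J|_1\le|(\nu_i-\gamma_i)*\gamma_{J_1}|_1+|(\nu_i-\gamma_i)*\nu_{J_2}|_1\,|\nu_{J_1}-\gamma_{J_1}|_1\le 2G_i(j)+2G_i(j).$$
This proves (2.3).

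Finally, apply (2.4) to all $k$ indices. In the $l$th term, the regular indices on one side of $l$ number at least $k/(4\kappa')-1$. By (2.2) or (2.3), that term has norm $O(\beta g_l^2)$. Since $\sum g_l^2\le4$, the theorem follows. □

## 3. Impact of centering

Call a block of observations from (1.4) *admissible* if its size lies between $n/4$ and $n$ and at least $n/(4\kappa)$ of its radii satisfy $\rho_i^2\le8\kappa^2s$.

**Theorem 3.1.** *Assume (A1). Let $I$ be an admissible block of $k$ of the observations, and put $\omega_I=\sum_{i\in I}w_i^2$. Convert it with an independent pilot satisfying $\mathbb E\min(1,\varepsilon\Xi)\lesssim\varepsilon$. Then*

- *given the pilot, $(m,aS)$ is within $O(\varepsilon\Xi)$ of $N(\mu,\Sigma/\omega_I)\otimes\mathcal W(k-1,\Sigma)$;*
- *$a\hat\omega\doteq\omega_I$, and $\hat\lambda\doteq\lambda:=1/\{\omega_I\operatorname{tr}(\Sigma^{-1}T)\}$.*

The approximating law of $(m,T)$ does not involve the pilot. This is what will allow the pilot data to be used again.

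*Proof.* Condition on the pilot. We may assume that $\varepsilon\Xi$ is below a small constant. Dividing $\Theta$ by $a$ multiplies $S$ and $\hat\omega$ by $a$ and leaves (1.5) unchanged, so take $a=1$. After an affine change of coordinates, $\mu=0$, $\Sigma=I$, $\Theta=B$ and $\hat\mu_j=-b_j$.

Put $v_i=w_i/\sqrt{\omega_I}$ and $\psi^2=(r+\Lambda)\Xi/n$. Admissibility gives $\omega_I\asymp\omega$, and shows that $v$ meets the condition of Theorem 2.1 with $\kappa'\lesssim1$. We will use
$$kv_i^2\lesssim\Lambda,\qquad \Lambda\psi^2\le2\varepsilon^2\Xi,\qquad 1/K\le\varepsilon,\qquad K^2\le\varepsilon\sqrt n .\tag{3.1}$$
In Steps 1 to 3 we drop the index $i$.

*Step 1: the estimated radii.* We have $\hat w=w(1+\delta)^{-1/2}$, where $\delta=\delta_0+\delta_1+\delta_2$ and
$$\delta_0=\frac{w^2b_1^TBb_2}d,\qquad \delta_1=\frac{wU^TB(b_1+b_2)}d,\qquad \delta_2=\frac{U^TAU}d .$$
By the definition of $\Xi$, $|\delta_0|\le v^2\Xi/\sqrt d$ and $\operatorname{sd}\delta_1\le v\sqrt{\Xi/d}$. By (1.1), each fixed $L^p$ norm of $\delta$ is $O(\psi/\sqrt d)$, and
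$$P(|\delta|>x)\lesssim\exp\big\{-c\min\big(dx^2/\psi^2,\ x\sqrt{nd}\big)\big\}.$$

Let $\bar\delta$ be $\delta$ clipped to $[-\xi,\xi]$, where $\xi=c_1\sqrt{n/d}/\Lambda$ and $c_1$ is a small constant. We may assume $\Lambda\psi^2\le c_1$. Then
$$P(|\delta|>x)\lesssim\exp(-c\Lambda dx^2/c_1),\qquad 0\le x\le\xi,\tag{3.2}$$
with constants independent of $c_1$. Since $\Lambda\le\sqrt n$, the probability that any observation is clipped is $O(ne^{-c\sqrt n})=O(\varepsilon)$. So we may use $\bar\delta$ in place of $\delta$ throughout.

Now $|\mathbb E\bar\delta|\le|\delta_0|+\mathbb E\delta^2/\xi\lesssim\varepsilon\Xi/\sqrt{nd}$. Put $u=(1+\bar\delta)^{-1/2}-1$. By Taylor expansion, both $u$ and $(1+u)^2-1$ have
$$\text{mean }O\big(\varepsilon\Xi/\sqrt{nd}\big)\quad\text{and standard deviation }O\big(\psi/\sqrt d\big).\tag{3.3}$$
Independence and $\sum v_i^4\lesssim\Lambda/n$ then give
$$\mathbb E|\hat\omega/\omega_I-1|\lesssim\varepsilon\Xi/\sqrt{nd}.\tag{3.4}$$
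By (1.3), applied given the data, we may also replace the multiplier of $\zeta_i$ in $W_i$ by the constant $\tau=K\sqrt{\omega_I/(kd)}$.

*Step 2: one observation is nearly Gaussian.* Put
$$t=R(1+u),\qquad p=wb_1,\qquad \eta=v\sqrt{kd}\,u/K,$$
and note that $\|p\|\le v\sqrt{\Xi d}\lesssim\psi\sqrt d$. Define
$$y=(y',y'')=\big(tU+(t-1)p,\ \zeta+\eta\big)\in\mathbb R^{d+1}.$$
Then
$$Y=y'+wb_1,\qquad W=w+\tau y''.\tag{3.5}$$

Since $\|p\|<\sqrt d$, the map $tU\mapsto tU+(t-1)p$ is a bijection of $\mathbb R^d$. Its Jacobian is $1+\langle p,U\rangle/d$. Hence $y$ has an almost everywhere positive density $\ell$ relative to the standard Gaussian law, and
$$\begin{aligned}\log\ell(y)={}&\frac d2\Big\{\log(1+\bar\delta)-\frac{R^2\bar\delta}{1+\bar\delta}\Big\}+t(t-1)\langle p,U\rangle+\frac{(t-1)^2\|p\|^2}2\\&-\log\Big(1+\frac{\langle p,U\rangle}d\Big)+\eta\zeta+\frac{\eta^2}2 .\end{aligned}$$
The first term is $O(d\bar\delta^2+d|\bar\delta||R^2-1|)$. Also $|t-1|\le2|R-1|+|\bar\delta|$, $\eta^2\lesssim\Lambda d\bar\delta^2$, and $\sqrt d(R-1)$ is sub-Gaussian with an absolute constant. Hölder's inequality gives $\|\log\ell(y)\|_{L^4}\lesssim\sqrt\Lambda\,\psi\lesssim\varepsilon\Xi$.

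For any fixed $c_2>0$, once $c_1$ and $\varepsilon\Xi$ are small enough, the same estimates give
$$|\log\ell(y)|\le1+c_2\{d(R-1)^2+\zeta^2\}+C(c_2)\{\Lambda d\bar\delta^2+\langle p,U\rangle^2/d\}.$$
Choose $c_2$ small and then $c_1$ small. By (1.1), (3.2) and Hölder's inequality, $\mathbb Ee^{2|\log\ell(y)|}\lesssim1$. Since $\mathbb E\ell(y)^{-1}=1$,
$$\|\ell-1\|_{L^2(\gamma)}^2=\mathbb E\{\ell(y)+\ell(y)^{-1}-2\}\le\mathbb E\{(\log\ell(y))^2e^{|\log\ell(y)|}\}\lesssim(\varepsilon\Xi)^2 .$$

*Step 3: the first two moments.* We use (1.2), (3.3), $\mathbb ER^2=1$ and $1-\mathbb ER\lesssim1/d$. The three parts of $\mathbb Ey$ satisfy
$$\|\mathbb EtU\|\lesssim\psi/\sqrt d,\qquad |\mathbb Et-1|\,\|p\|\lesssim v\sqrt{\Xi/n},\qquad |\mathbb E\eta|\lesssim\varepsilon\Xi v .$$
Each is $O(\varepsilon\Xi g)$, where $g=v+k^{-1/2}$. The parts of $\mathbb Eyy^T-I$ satisfy
$$\begin{aligned}\|\mathbb Et^2UU^T-I\|_F&\lesssim\varepsilon\Xi/\sqrt n,&\|\mathbb Et(t-1)U\|\,\|p\|&\lesssim\psi\sqrt\Xi\,v,\\ \mathbb E(t-1)^2\|p\|^2&\lesssim\Xi v^2,&|\mathbb E\eta(t-1)|\,\|p\|&\lesssim\psi\sqrt{\Xi k}\,v^2,\\ \mathbb E\eta^2&\lesssim k\psi^2v^2/K^2,&\|\mathbb E\eta tU\|&\lesssim\sqrt{\Xi k}\,v^2/K .\end{aligned}$$
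Only the last needs comment. Write $u(1+u)=\varphi(\delta)$, where $\varphi$ is Lipschitz. Since $\delta_0+\delta_2$ is even in $U$,
$$\|\mathbb E\varphi(\delta)U\|=\|\mathbb E\{\varphi(\delta)-\varphi(\delta_0+\delta_2)\}U\|\lesssim\operatorname{sd}\delta_1\le v\sqrt{\Xi/d}.$$
By (3.1) and $K^2\ge\sqrt r$, all six quantities are $O(\varepsilon\Xi\sqrt k\,g^2)$. Thus (2.1) holds with $\beta\lesssim\varepsilon\Xi$.

*Step 4: the regression.* By (3.5), $(m,S)$ is a function of $(\sum y_iy_i^T,\sum v_iy_i)$. Theorem 2.1 lets us take the $y_i$ to be standard Gaussian, at cost $O(\varepsilon\Xi)$. In matrix form we then have
$$Y=G+b_1w^T,\qquad W=w+\tau z,$$
where $w=(w_i)_{i\in I}$, and $G$ and $z$ are independent standard Gaussian arrays. Given $W$, the statistics $m$ and $S$ are independent, and
$$m\sim N\Big(\Big\{\frac{\langle w,W\rangle}{\|W\|^2}-1\Big\}b_1,\ \frac I{\|W\|^2}\Big).$$

Let $\Delta=(\tau|\langle z,w\rangle|+\tau^2\|z\|^2)/\omega_I$. Then $\mathbb E\Delta\le K/\sqrt{kd}+K^2/d\lesssim\varepsilon/\sqrt d$. When $\Delta\le1/4$, both $\|W\|^2/\omega_I$ and $\langle w,W\rangle/\|W\|^2$ equal $1+O(\Delta)$. So the conditional law of $m$ is within $O(\sqrt{\Xi d}\,\Delta)$ of $N(0,I/\omega_I)$. This bound is trivial for larger $\Delta$, and its mean is $O(\varepsilon\Xi)$.

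Given $W$, the matrix $S$ has the law of $(G'+b_1x^T)(G'+b_1x^T)^T$. Here $G'$ is a $d\times(k-1)$ standard Gaussian matrix, and $\|x\|\le\tau\|z\|$ is the distance from $w$ to the line through $W$. This law depends on $x$ only through its length, so we may give $x$ a uniformly random direction. With $x'$ an independent copy, the $\chi^2$ divergence of $G'+b_1x^T$ from $G'$ is
$$\mathbb Ee^{\|b_1\|^2\langle x,x'\rangle}-1\le\exp\Big\{\frac{\|b_1\|^4\|x\|^4}{2(k-1)}\Big\}-1 .$$
Hence $S$ is within $O(\|b_1\|^2\|x\|^2/\sqrt k)$ of $\mathcal W(k-1,I)$. The mean of this bound is $O(\Xi K^2/\sqrt k)=O(\varepsilon\Xi)$. This proves the first assertion.

*Step 5: the scale.* Averaging (3.4) over the pilot gives $\hat\omega\doteq\omega_I$. Under the Wishart law, $\operatorname{tr}(AS)/\operatorname{tr}S$ is a traceless quadratic form in a uniform unit vector of dimension $(k-1)d$. Its standard deviation is at most
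$$\frac{\sqrt2\,\|A\|_F}{d\sqrt{k-1}}\lesssim\frac{\varepsilon\Xi}{\sqrt{nd}} .$$
With the first assertion, this gives $\operatorname{tr}(\Theta S)\doteq\operatorname{tr}(\Sigma^{-1}S)$, and therefore $\hat\lambda\doteq\lambda$. □

## 4. Multi-spike and factor models

It remains to build a pilot and to put the blocks together. The pilot must be accurate relative to $\Sigma$, however large and however unequal the spikes are.

**Theorem 4.1.** *Assume (A1) and (A2). For a suitable constant $C_0$, a pilot with $\mathbb E\min(1,\varepsilon\Xi)\lesssim\varepsilon$ can be computed from any admissible block.*

*Proof.* Group the observations into disjoint pairs at random, and divide the pairs into three nearly equal parts. After multiplication by $\Sigma^{-1/2}$, the difference within a pair is spherically symmetric. Its direction therefore has the law of the direction of an $N(0,\Sigma)$ vector. The first part supplies $5l$ independent such directions, where $l=\lfloor cn\rfloor$ and $c$ is small enough that $l\le d/100$. We use them to build $\Theta$, and we use the other two parts for $\hat\mu_1$ and $\hat\mu_2$.

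*Step 1: rough radii.* Take $2l$ directions, and regard them as directions of $N(0,\Sigma)$ vectors. Let $\mathcal V$ be an $r$-dimensional space containing the range of $L$. In coordinates adapted to $\mathcal V\oplus\mathcal V^\perp$, these vectors form a matrix
$$\begin{pmatrix}\Gamma^{1/2}Z\\H\end{pmatrix}=\begin{pmatrix}\Gamma^{1/2}Z_1&\Gamma^{1/2}Z_2\\H_1&H_2\end{pmatrix},\tag{4.1}$$
where $\Gamma$ is the compression of $\Sigma$ to $\mathcal V$ and each half has $l$ columns. The matrix $Z$ is standard Gaussian, and the columns of $H$ have a covariance with eigenvalues $\asymp1$. With probability $1-O(e^{-cn})$,
$$\sigma_j(Z_1)\asymp\sigma_j(Z_2)\asymp\sqrt n,\qquad \sigma_j(H)\asymp\sqrt d,\qquad \|H_2^TH_1\|\lesssim\sqrt{nd}\tag{4.2}$$
for all singular values $\sigma_j$. The last bound follows by conditioning on $H_1$.

On this event, the distance of each column from the span of the others is $\asymp\sqrt d$. It is at least $\sigma_{\min}(H)$. For the upper bound, cancel its $\mathcal V$ component with a combination of the opposite half, whose coefficient vector has norm $O(1)$.

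Divide each direction by its distance from the span of the others, and multiply by $\sqrt d$. The resulting observable matrix $Y=(Y_1,Y_2)$ equals (4.1) with its columns multiplied by numbers $\asymp1$. Absorb these numbers into $Z$ and $H$. The bounds (4.2) remain true.

*Step 2: the matrix $\Sigma_0$.* Let $P$ project onto the orthogonal complement of the $r$ leading left singular vectors of $Y$. Then $\|PY\|=\sigma_{r+1}(Y)\le\|H\|$. With (4.2) this gives $\|P(\Gamma\oplus0)P\|\lesssim d/n$. As $L\preceq\Gamma\oplus0$, we get $\operatorname{tr}(PLP)\lesssim rd/n$.

Project $l$ new directions by $P$ and renormalize them. Let $f$ be their density. For $\Sigma'\in\mathcal N$, let $f_{\Sigma'}$ be the density they would have if $\Sigma$ were $\Sigma'$. Let $\hat\Sigma_0$ maximize the likelihood over $\mathcal N$. For a small constant $t$, put
$$\mathcal D(\Sigma')=-\log\mathbb E_f(f_{\Sigma'}/f)^t .$$
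The sum over $\mathcal N$ of $e^{l\mathcal D(\Sigma')}\prod_{i\le l}(f_{\Sigma'}/f)^t$, evaluated at the data, has mean $|\mathcal N|$. Jensen's inequality and the definition of $\hat\Sigma_0$ give
$$\mathbb E\mathcal D(\hat\Sigma_0)\le rd/l+t\,\mathrm{KL}(f,f_{\Sigma_*}),$$
where $\Sigma_*\in\mathcal N$ is closest to $\Sigma_0$. The divergence on the right is at most that between the corresponding Gaussian laws. That is $O(\|\Sigma_0-\Sigma_*\|_F^2+\operatorname{tr}PLP)$, because adding $PLP$ can only increase the determinant. Hence $\mathbb E\mathcal D(\hat\Sigma_0)\lesssim rd/n$.

To bound $\mathcal D(\Sigma')$ from below, project the directions further onto $\operatorname{range}(P)\cap\mathcal V^\perp$, of dimension $d'\ge d-2r$. This can only decrease $\mathcal D$, and it removes $L$. After whitening, the true direction $x$ is uniform on the unit sphere. The likelihood ratio is
$$\det(I+A')^{1/2}e^{\Phi},\qquad \Phi=-\tfrac{d'}2\log(1+x^TA'x),$$
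where $I+A'$ is the whitened inverse of the compression of $\Sigma'$, scaled so that $\operatorname{tr}A'=0$. Its eigenvalues are $\asymp1$.

Put $\phi=\|A'\|_F$. Then $\log\det(I+A')\le-c\phi^2$, $\mathbb E\Phi\lesssim\phi^2/d$ and $|\Phi|\lesssim d|x^TA'x|$. By (1.1) and the Cauchy–Schwarz inequality,
$$\mathbb Ee^{t\Phi}\le1+t\,\mathbb E\Phi+t^2\,\mathbb E\Phi^2e^{t|\Phi|}\le\exp\{Ct\phi^2/d+Ct^2\phi^2\}.$$
For $t$ small and $d$ large, this yields $\mathcal D(\Sigma')\gtrsim\phi^2$. The at most $2r$ omitted dimensions add $O(r)$ to squared Frobenius distances. Thus, for some scalar $a_0\asymp1$,
$$\phi_1:=\|\hat\Sigma_0^{-1/2}\Sigma_0\hat\Sigma_0^{-1/2}-a_0I\|_F\quad\text{satisfies}\quad\mathbb E\phi_1^2\lesssim rd/n .\tag{4.3}$$

*Step 3: the spikes.* Change coordinates by $\hat\Sigma_0^{-1/2}$; the matrix $\Theta$ will be transformed back at the end. Apply Step 1 to the last $2l$ directions, and reuse its notation. Choose $\eta_0=C\sqrt{nd}$ so that $\|H_2^TH_1\|\le\eta_0$ on (4.2). The cross data matrix is
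$$Y_2^TY_1=J+H_2^TH_1,\qquad J=Z_2^T\Gamma Z_1 .$$
Let $M$ be the part of its singular value decomposition with singular values above $\eta_0$, and let $M^+$ be the pseudoinverse. Then $\operatorname{rank}M\le r$ and $\|M^+\|\le1/\eta_0$, and $D=J-M$ has $\|D\|\le2\eta_0$. Define $\Theta$ as the symmetric part of $I-Y_1M^+Y_2^T$.

With $\Omega=\Gamma\oplus I$,
$$\Omega^{1/2}(I-Y_1M^+Y_2^T)\Omega^{1/2}=\begin{pmatrix}\Gamma-\Gamma Z_1M^+Z_2^T\Gamma&-\Gamma Z_1M^+H_2^T\\-H_1M^+Z_2^T\Gamma&I-H_1M^+H_2^T\end{pmatrix}.$$
Multiplying the upper left block by $Z_2^T$ on the left and $Z_1$ on the right gives
$$J-JM^+J=D-MM^+D-DM^+M-DM^+D,$$
which has norm at most $10\eta_0$. By (4.2), that block has norm $O(\sqrt{d/n})$. The off-diagonal blocks obey the same bound, because $\|JM^+\|$ and $\|M^+J\|$ are at most $3$. So does $H_1M^+H_2^T$. Hence
$$\Omega^{1/2}\Theta\Omega^{1/2}=I+F,\qquad \operatorname{rank}F\le3r,\qquad \|F\|\lesssim\sqrt{d/n}.$$

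The matrix $\tilde\Sigma=\Omega^{-1/2}\Sigma\Omega^{-1/2}$ has norm $O(1)$, and $\|\tilde\Sigma-a_0I\|_F\lesssim\phi_1+\sqrt r$. The eigenvalues of $\Sigma\Theta$ are those of $\tilde\Sigma+\tilde\Sigma^{1/2}F\tilde\Sigma^{1/2}$. By (4.3) and Markov's inequality, outside an event of probability $O(r/n)$ we therefore have
$$a\asymp1,\qquad \|A\|\le C_0\sqrt{d/n},\qquad \|A\|_F\lesssim\phi_1+\sqrt{rd/n},\qquad \|A\|_F\le\sqrt d .\tag{4.4}$$

*Step 4: the center.* Condition on a $\Theta$ satisfying (4.4). For a pair $e=\{i,j\}$ in the second part, put
$$c_e=\{(X_i-X_j)^T\Theta(X_i-X_j)\}^{-1},\qquad \varrho_e^2=\rho_i^2+\rho_j^2 .$$
Let $\hat\mu_1$ be the average of the midpoints $(X_i+X_j)/2$ with weights proportional to $c_e$. Define $\hat\mu_2$ in the same way from the third part.

By admissibility and Chebyshev's inequality, with probability $1-O(1/n)$ each part has $\gtrsim n$ pairs with $\varrho_e^2\lesssim s$. Then $\sum\varrho_e^{-2}\gtrsim\omega$ in each part. By (1.1), the event $\mathcal E_1$ that $c_e\asymp1/(d\varrho_e^2)$ throughout the second part has probability $1-O(ne^{-cn})$.

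Reversing the signs of both $U_i$ and $U_j$ leaves the weights and $\mathcal E_1$ unchanged, and reflects that midpoint through $\mu$. Cross terms therefore vanish, and
$$\mathbb E\,b_1b_1^T1_{\mathcal E_1}\preceq C\,\frac{\sum\varrho_e^{-4}\varrho_e^2}{(\sum\varrho_e^{-2})^2}\,I\preceq\frac C\omega I .$$
The same holds for $b_2$, which is conditionally independent of $b_1$. Since $\|B\|_F^2\le2d$, the last two terms of $\Xi$ have bounded mean on these events. Together with (4.3) and (4.4), this shows that $\Xi$ has bounded mean outside an event of probability $O(\varepsilon)$. □

We can now prove the main result.

**Theorem 4.2.** *There is a randomized map from $\mathbb R^{d\times n}$ to itself, depending only on $n,d,r,\kappa$ and $\mathcal C$, with the following property. For every $\mu$, $\Sigma$ and $\rho_1,\dots,\rho_n$ satisfying (A1)–(A3), its output $X_1^*,\dots,X_n^*$ on the data (1.4) satisfies*
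$$\mathrm{TV}\Big(\mathrm{Law}(X_1^*,\dots,X_n^*),\ N(\mu,s\Sigma)^{\otimes n}\Big)\le C(\kappa)\Big(\Lambda\sqrt{\frac rn}+n^{-1/6}\Big).$$

For the multi-spike model, Step 2 of Theorem 4.1 is not needed. The map then uses only standard matrix factorizations and simulation of Gaussian variables.

*Proof.* The mean and the scatter matrix are sufficient in the Gaussian model. To regenerate a sample from them, factor the scatter as $\Psi\Psi^T$, with $\Psi$ of size $d\times(n-1)$. Then add the mean to the columns of $\Psi O$, where $O$ has uniformly random orthonormal rows perpendicular to $(1,\dots,1)$. It is therefore enough to produce a pair within $O(\varepsilon)$ of
$$N(\mu,s\Sigma/n)\otimes\mathcal W(n-1,s\Sigma).\tag{4.5}$$

Split the sample at random into three blocks of nearly equal sizes $n_1,n_2,n_3$. By (A3), with probability $1-O(1/n)$ each has at least $n/(4\kappa)$ radii with $\rho_i^2\le\kappa s$. Condition on such a split. The blocks are admissible, and their total weights satisfy $\omega_j\ge\omega/(4\kappa^2)$. Put $\pi_j=\omega_j/\omega$.

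*The proportions.* Use one pilot from block 3 to compute $\hat\omega$ for both block 1 and block 2. The factor $a$ cancels in the ratio, which is $\doteq\omega_1/\omega_2$ by Theorem 3.1. A pilot from block 1 does the same for $\omega_2/\omega_3$. This gives estimates $\hat\pi_j\doteq\pi_j$.

*The first two conversions.* Convert block 1 with a pilot from block 2. Then convert block 2 with a pilot from block 3. Call the law of $(m_j,T_j)$ implied by the Gaussian and Wishart laws in Theorem 3.1 its *ideal law*. By Theorems 3.1 and 4.1, applied twice, the triple
$$\big((m_1,T_1),\ (m_2,T_2),\ \text{block 3}\big)$$
is within $O(\varepsilon)$ of a triple with independent components, the first two ideal.

Under its ideal law, $T_j/\operatorname{tr}(\Sigma^{-1}T_j)$ is a $\mathcal W(n_j-1,\Sigma)$ matrix divided by its squared Mahalanobis norm. That norm is independent of the quotient. So for a fresh $Q\sim\chi^2_{(n_j-1)d}$,
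$$\lambda_jQT_j\sim\mathcal W(n_j-1,\Sigma/\omega_j).\tag{4.6}$$

*The third conversion.* With a fresh $Q$ as above, generate $n_1$ vectors with mean $m_1$ and scatter $n_1\hat\lambda_1QT_1$. The replacement property lets us use $\lambda_1$, which depends only on $T_1$, in place of $\hat\lambda_1$. Under the ideal law, (4.6) shows that these vectors are i.i.d. $N(\mu,n_1\Sigma/\omega_1)$, independent of block 3. Since $n_1/\omega_1\le4\kappa^2s$, they form an admissible block with probability $1-O(ne^{-cd})$.

Compute a pilot from them and convert block 3. The three pairs $(m_j,T_j)$ are now jointly within $O(\varepsilon)$ of independent ideal pairs, and $\hat\lambda_j\doteq\lambda_j$ for each $j$.

*Recombination.* Draw fresh $Q_j\sim\chi^2_{(n_j-1)d}$ and $Q_j'\sim\chi^2_{nd}$. Put
$$\tilde\pi_j=\frac{\hat\pi_jQ_j'}{\sum_l\hat\pi_lQ_l'},\qquad m^*=\sum_j\tilde\pi_jm_j,$$
$$S^*=n\sum_j\hat\pi_j\hat\lambda_jQ_jT_j+n\sum_j\tilde\pi_j(m_j-m^*)(m_j-m^*)^T .$$
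Six uses of the replacement property change $\hat\pi_j\hat\lambda_jQ_j$ to $\pi_j\lambda_jQ_j$, and $\hat\pi_jQ_j'$ to $\pi_jQ_j'$. After this, $(m^*,S^*)$ depends on the data only through the pairs $(m_j,T_j)$, which we may take to be independent and ideal. By (4.6), the first sum in $S^*$ is then $\mathcal W(n-3,s\Sigma)$, independent of the $m_j$ and $\tilde\pi_j$.

Given the $\tilde\pi_j$, the vectors $\sqrt{n\tilde\pi_j}\,(m_j-\mu)$ are independent, with laws $N(0,(\tilde\pi_j/\pi_j)s\Sigma)$. Since $\mathbb E|\tilde\pi_j/\pi_j-1|\lesssim(nd)^{-1/2}$, (1.3) lets us replace each covariance by $s\Sigma$ at cost $O(n^{-1/2})$. Now apply a $3\times3$ orthogonal matrix with first column $(\sqrt{\tilde\pi_j})_j$. This shows that $\sqrt n(m^*-\mu)$ is $N(0,s\Sigma)$, and that the second sum in $S^*$ is an independent $\mathcal W(2,s\Sigma)$ matrix. We have obtained (4.5). □

## 5. Heavy tails and the limits of the reduction

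**Corollary 5.1.** *Let $X_i=\mu+\sigma_iG_i$, where the $G_i$ are i.i.d. $N(0,\Sigma)$ and the $\sigma_i>0$ are i.i.d. and independent of them. Assume (A1) and (A2) with a sufficiently large fixed $\kappa$, and let $n\to\infty$. In each case below, the output of Theorem 4.2 is within $o(1)$ of the mixture of $N(\mu,s\Sigma)^{\otimes n}$ over the law of $s$, uniformly in $\mu$ and $\Sigma$.*

- *The law of $\sigma_i$ is fixed, $\mathbb E\sigma_i^{-4}<\infty$, and $r$ is bounded. Here $s\to^p1/\mathbb E\sigma_i^{-2}$.*
- *The data are multivariate $t$ with any fixed degrees of freedom, including Cauchy, and $r=o(n/\log^2n)$. Here $s\to^p1$.*
- *The data follow $(1-p)N(\mu,\Sigma)+pN(\mu,d^\beta\Sigma)$, with fixed $p<1$ and $\beta>0$, and $r=o(n)$. Here $s\to^p1/(1-p)$.*

*Proof.* Condition on the radii. The ratios $\rho_i^2/\sigma_i^2$ are distributed as $\chi^2_d/d$, so by (A1) they tend to one uniformly in $i$. The law of large numbers gives the limits of $s$, and gives (A3) with probability tending to one. In the three cases, $\Lambda$ is $o_p(\sqrt n)$, $O_p(\log n)$ and $O_p(1)$ respectively. □

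Conventional PCA of the transformed data thus has the same consistency regions and limiting angles as PCA of $n$ Gaussian observations, for every component and for spikes of every order. Gaussian tests and confidence sets that are valid for an unknown scale keep their asymptotic levels. For $t$ data with $\nu>2$ degrees of freedom, the original covariance is $\nu\Sigma/(\nu-2)$, while the approximating Gaussian sample has covariance close to $\Sigma$.

The last theorem shows that this gain cannot be increased. It also shows that centering is free only because the radii are independent of the directions.

**Theorem 5.2.**

- *Let $X_i\sim N(\mu,\sigma_i^2\Sigma)$ be independent, with $\Sigma$ and the $\sigma_i$ known. Let $s_\sigma$ be the harmonic mean of the $\sigma_i^2$, and fix $0<q<1$. For any randomized maps, the supremum over $\mu$ of the distance of the output from $N(\mu,qs_\sigma\Sigma)^{\otimes n}$ tends to one as $d\to\infty$.*
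- *Let $n\to\infty$ and $d/n\to\infty$. Allow each radius in (1.4) to depend on its direction, with all radii in $[1/4,2]$ with probability tending to one. Then, for any randomized maps, the worst case distance of the output from scale mixtures of $N(\mu,t\Sigma)^{\otimes n}$, $t>0$, tends to one over the single spike model.*

*Proof.* In the first case, the weighted mean is sufficient and has law $N(\mu,s_\sigma\Sigma/n)$. Fix $q<q'<1$. Anderson's lemma, with increasingly diffuse Gaussian priors, gives for every estimator $\hat\mu$
$$\inf_\mu P\big\{\|\Sigma^{-1/2}(\hat\mu-\mu)\|^2\le q's_\sigma d/n\big\}\le P(\chi^2_d\le q'd)\to0 .$$
The mean of the target sample satisfies this event with probability tending to one.

For the second case, let $\Sigma=I+xx^T$ and
$$X_i=\mu+(z_ix+G_i)/h_i,\qquad h_i=1+1\{z_i>0\},$$
where $z_i\sim N(0,1)$ and $G_i\sim N(0,I)$ are independent. The directions of $X_i-\mu$ are those of $N(0,\Sigma)$, and the radii are as required.

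Take independent priors $\mu\sim N(0,I)$ and $x\sim N(0,I/n)$, and reveal $z$. Then $h_iX_i=h_i\mu+z_ix+G_i$ is a Gaussian regression. The posterior of $x$ is $N(\hat x,vI)$, with
$$\frac1v=n+\|z\|^2-\frac{\langle z,h\rangle^2}{1+\|h\|^2}=n\Big(2-\frac1{5\pi}+o_p(1)\Big).$$
Given $z$, we have $\hat x\sim N(0,(1/n-v)I)$. Any unit vector $\hat u$ computed from the data satisfies $|\langle\hat u,x\rangle|\le\|\hat x\|+O_p(\sqrt v)$. Its squared cosine with $x$ is therefore at most $1-nv+o_p(1)$, whose limit is below $0.49$.

For a Gaussian sample with covariance $\Sigma$, consider $n-1$ orthonormal contrasts, with score vector $z'$. Their Gram matrix divided by $d$ is $I+z'z'^T/n+o_p(1)$ in operator norm. It follows that the leading principal component has squared cosine with $x$ tending to $1/2$, at every scale $t$. The event that this squared cosine exceeds $0.49$ separates the two laws. □

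## 6. Discussion

The conjecture of Zhou and Marron [1] concerned a specific plug-in method, spherical PCA about the spatial median. We have answered the question behind it rather than analyzed that method. Under (A1)–(A3) and $\Lambda^2r=o(n)$, an unknown center and $n$ unknown radii can be removed together, and the sample size stays at $n$. The price is a more careful projection: the sphere is replaced by an estimated quadric, and the centering error is regressed out.

Several limits remain. Our bound is uniform in $d$ but is small only for large $n$, so it gives no exact statement for fixed $n$. We do not claim that the rate is optimal; the term $n^{-1/6}$ comes from the noise added to the covariate $W_i$. For a general class $\mathcal C$, the likelihood search in Theorem 4.1 can take exponential time. Finally, outliers may be numerous and arbitrarily distant, but they must share the center and shape of the other observations. The isotropic outlier of [1] has a different shape, and extending the reduction to such mixtures is a natural next problem.
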